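# The Oracle Complexity of Convex Feasibility with Limited Memory over the ℓ₁ Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tradeoff between memory and separation queries for randomized algorithms that seek a convex set containing a Euclidean $\epsilon$-ball centered in the unit $\ell_1$ ball of $\mathbb R^d$, where $d\ge\epsilon^{-2}$. The oracle may return any valid hyperplane at each call. Up to factors polylogarithmic in $d/\epsilon$, the problem is solvable with $M$ bits exactly when $M\ge\epsilon^{-2}$, and it then takes $\epsilon^{-1}+\epsilon^{-8/5}M^{-1/5}$ queries. The upper bound extends to first-order minimization of convex Euclidean-Lipschitz functions with a minimizer in the $\ell_1$ ball. The query lower bound is proved for feasibility only.

## 1 Introduction

Woodworth and Srebro [1] asked for the entire curve relating the memory of a convex optimization method to its number of queries, up to polylogarithmic factors. They set aside the high-dimensional regime $d\ge\epsilon^{-2}$. There, over the Euclidean ball, gradient descent makes the fewest possible queries and needs only as much memory as the answer itself.

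We return to that regime and change the ball. The unknown point satisfies $\|x^*\|_1\le1$, while gradients and distances remain Euclidean. We study the search problem underlying both gradient descent and the center of mass method. Each unsuccessful query $x$ is answered by a vector $g$ with

$$\|g\|_2\le1,\qquad \langle g,\,x-x^*\rangle\ge\epsilon. \tag{1}$$

Now the answer fits in about $\epsilon^{-2}$ bits, and gradient descent makes $\epsilon^{-2}$ queries. About $\epsilon^{-1}$ queries suffice if all the responses are kept, but keeping them takes about $\epsilon^{-3}$ bits. This raises the question: **must the responses be kept, and how many queries are needed at each intermediate amount of memory?**

For randomized algorithms, the answer is that throughout $\epsilon^{-2}\le M\le\epsilon^{-3}$ the optimal number of queries $T$ satisfies

$$T^5M=\tilde\Theta(\epsilon^{-8}).$$

Here and below, tildes hide powers of $\Lambda=\ln(d/\epsilon)$, and the endpoints of the range are understood up to such factors. The lower bound uses the oracle's freedom to answer a repeated query differently.

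## 2 Problem Formulation

An instance is a convex set $Q\subseteq\mathbb R^d$ containing the closed Euclidean ball of radius $\epsilon$ around some $x^*$ with $\|x^*\|_1\le1$. A query $x\in Q$ is answered by Success. Any other query $x\in\mathbb R^d$ is answered by a *cut*, meaning a unit vector $g$ with $\langle g,x-y\rangle>0$ for all $y\in Q$. Every cut satisfies (1). As in [8], the oracle may be randomized and may depend on earlier queries. It does not see the algorithm's coins.

We use the memory model of [1]. An algorithm has a state $\mu_t\in\{0,1\}^M$, initially zero. In round $t$, a decoder maps $\mu_t$ to a query $x_t$, and an encoder maps $\mu_t$ and the response to $\mu_{t+1}$. After $T$ rounds, an output function maps the state to a point. These maps are arbitrary measurable functions and may depend on $t$, so we make no claim about running time.

A randomized algorithm is a distribution over such algorithms. Our lower bounds therefore allow random bits to be stored for free. Our upper bound uses only fresh coins in the encoders.

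Let $T(d,M,\epsilon)$ be the least $T$ for which some randomized $M$-bit algorithm outputs a point of $Q$ with probability at least $2/3$, for every instance and every oracle.

We write $B_1$ and $B_2$ for the unit $\ell_1$ and Euclidean balls. A superscript gives the dimension or the set of coordinates on which the ball is supported.

## 3 Current Knowledge

Over the Euclidean ball, Marsden, Sharan, Sidford and Valiant [2] proved that optimal query complexity requires superlinear memory. Blanchard, Zhang and Jaillet [3] and Chen and Peng [4] raised this to nearly quadratic memory. The strongest bounds for optimization are due to Menart, Nikolov and Shamir [5]. At accuracy $1/\mathrm{poly}(d)$, they show that randomized algorithms need $\tilde\Omega(d^2/\sqrt M)$ queries. For deterministic algorithms with subquadratic memory, their bound is $\tilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$.

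For feasibility, Blanchard [6] showed that gradient descent is Pareto-optimal. At exponentially small $\epsilon$, the recursive cutting-plane methods of [7] make $(d\ln\frac1\epsilon)^{O(d^{1-\delta})}$ queries to a fixed oracle using $O(d^{1+\delta}\ln\frac1\epsilon)$ bits. Yu and Blanchard [8] prove a lower bound of the same form with exponent about $d^{(1-\delta)/8}$.

All of these tradeoffs concern $d<\epsilon^{-2}$. To our knowledge, none gives upper and lower bounds that meet along a curve of intermediate memory sizes.

Over the $\ell_1$ ball, Bullins, Guzmán, Martínez-Rubio and Molina [9] recently showed that Euclidean-Lipschitz convex functions can be minimized with $\tilde O(1/\epsilon)$ queries when memory is unrestricted. We know of no earlier memory-query tradeoff in this geometry.

## 4 The Tradeoff

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-2}$. If $M\le c\epsilon^{-2}$, then $T(d,M,\epsilon)=\infty$. If $M\ge C\Lambda^3\epsilon^{-2}$, then*

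$$c\left(\frac1\epsilon+\frac1{\epsilon^{8/5}M^{1/5}}\right)\ \le\ T(d,M,\epsilon)\ \le\ C\Lambda^3\left(\frac1\epsilon+\frac1{\epsilon^{8/5}M^{1/5}}\right).$$

When $d$ is polynomial in $1/\epsilon$, the gap is polylogarithmic in $T$ and $M$. This is the precision requested in Question 1 of [1], attained here for a different ball and oracle.

| Memory | $\ll\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ | $\ge\epsilon^{-3}$ |
|---|---|---|---|---|
| Queries | impossible | $\epsilon^{-6/5}$ | $\epsilon^{-11/10}$ | $\epsilon^{-1}$ |

*Table 1: Points on the optimal tradeoff for feasibility, up to powers of $\Lambda$.*

In particular, making $\tilde O(1/\epsilon)$ queries requires essentially as much memory as keeping every response. At the other end, memory comparable to the answer already allows far fewer queries than gradient descent makes. The latter fact carries over to optimization.

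**Theorem 2.** *Let $\epsilon\le\epsilon_0$ and $M\ge C\Lambda^3\epsilon^{-2}$. There is a randomized $M$-bit algorithm, making at most $C\Lambda^3(\epsilon^{-1}+\epsilon^{-8/5}M^{-1/5})$ value and subgradient queries, with the following guarantee. If $F:\mathbb R^d\to\mathbb R$ is convex, is $1$-Lipschitz in the Euclidean norm, and has a minimizer in $B_1$, then the output is $\epsilon$-suboptimal with probability at least $2/3$. The subgradients may depend arbitrarily on the queries made so far.*

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendices C and D.

To see where the exponent comes from, let $x^*$ have $h$ coordinates of size $1/h$, hidden among $n$ candidates and disclosed one at a time. Tie $m$ further coordinates to the candidates by a random $m\times n$ matrix with unit rows. Each disclosure shifts each tied coordinate by about $1/(h\sqrt n)$, which the oracle can enforce when $n\approx(h\epsilon)^{-2}$. The tied coordinates end with size $\sqrt h\,\epsilon$, so the $\ell_1$ budget permits $m\approx1/(\sqrt h\,\epsilon)$. An algorithm unable to store the matrix must read it again after most disclosures. This gives

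$$M\approx mn\approx h^{-5/2}\epsilon^{-3},\qquad T\approx hm\approx\sqrt h/\epsilon.$$

The algorithm has the same shape. It runs about $h$ phases of about $m$ queries each, and keeps about $n$ entries of each response until the phase ends.

Several ingredients come from earlier work. Combining a random linear barrier with sequentially disclosed directions is due to [2]. Charging for each direction separately appears in [4], and resampling the barrier's cuts appears in [6]. On the algorithmic side, we use the expected perturbed leader [10], a relative of the Steiner points of [11, 12], inside an entropic trust region (compare [13]). We also use the entry sampling of [14] and the counter reduction of [15]. We do not claim these tools, or the rate $\tilde O(1/\epsilon)$ with unrestricted memory, as new.

## 5 Challenges

**Question 1.** Does the lower bound hold for a fixed separation oracle, or for exact subgradients of a convex function?

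Our proof covers neither case. It needs the combinations of rows that the algorithm sees to be drawn independently of the disclosed coordinate. If the algorithm can choose which rows to read again, it faces a coded caching problem, in which Ruzsa–Szemerédi graphs give real savings [16].

**Question 2.** Can a deterministic algorithm attain the whole curve? Ours is deterministic at the endpoint $h=1$.

**Question 3.** What is the curve for the $\ell_p$ ball when $1<p<2$, and at which $p$ does it shrink to a point?

## Appendix A. Analysis of the Perturbed Leader

The Gaussian width $\omega(K)$ of a compact set $K$ is the expectation of $\max_{u\in K}\langle\xi,u\rangle$ for a standard Gaussian vector $\xi$. We use the standard bounds $\omega(B_1^d)\le\sqrt{2\ln 2d}$ and $\omega(B_2^m)\le\sqrt m$.

**Lemma 3.** *Let $K$ be a compact convex set of Euclidean diameter at most $8$. Let $\gamma>0$, $\sigma^2=32\ln(2+32/\gamma)$ and $\xi\sim\mathcal N(0,\sigma^2I)$. Given vectors $v_1,\dots,v_m$ of Euclidean norm at most $2$, define recursively*

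$$u_t=\mathbb E\,\operatorname*{arg\,max}_{u\in K}\Big\{\langle\xi,u\rangle-\sum_{s<t}\ell_s(u)\Big\},\qquad \ell_t(u)=\big(\langle v_t,u-u_t\rangle+\gamma\big)_+.$$

*Then $\min_{u\in K}\sum_{t=1}^m\ell_t(u)\ge m\gamma/4-\sigma\,\omega(K)$.*

*Proof.* Let $\psi_t(\xi)=\max_{u\in K}\{\langle\xi,u\rangle-\sum_{s\le t}\ell_s(u)\}$. Fix $t$, and let $U(\xi)$ be a maximizer in the definition of $\psi_{t-1}(\xi)$. It is a subgradient of the convex function $\psi_{t-1}$, so it is unique almost everywhere.

Write $(a)_+=\max_{\alpha\in[0,1]}\alpha a$. The minimax theorem gives

$$\psi_t(\xi)=\min_{\alpha\in[0,1]}\big\{\psi_{t-1}(\xi-\alpha v_t)+\alpha\langle v_t,u_t\rangle-\alpha\gamma\big\}.$$

The expression in braces is convex in $\alpha$, with derivative $-\langle v_t,U(\xi-\alpha v_t)-u_t\rangle-\gamma$ almost everywhere. Its drop from $\alpha=0$ to its minimum is the integral of the negative part of this derivative. With $f=\ell_t\circ U$, we obtain

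$$\psi_{t-1}(\xi)-\psi_t(\xi)=\int_0^1f(\xi-\alpha v_t)\,d\alpha. \tag{2}$$

We have $0\le f\le\gamma+16$, and Jensen's inequality gives $\mathbb Ef(\xi)\ge\ell_t(u_t)=\gamma$. The density of $\xi-\alpha v_t$ relative to that of $\xi$ is

$$\exp\left(-\frac{\alpha\langle v_t,\xi\rangle}{\sigma^2}-\frac{\alpha^2\|v_t\|_2^2}{2\sigma^2}\right).$$

This is at least $1/2$ unless $\langle v_t,\xi\rangle>\sigma^2/2$, an event of probability at most $e^{-\sigma^2/32}=\gamma/(2\gamma+32)$. Therefore

$$\mathbb Ef(\xi-\alpha v_t)\ge\tfrac12(\gamma-\gamma/2)=\gamma/4.$$

Summing (2) over $t$ gives $\mathbb E\psi_0-\mathbb E\psi_m\ge m\gamma/4$. Finally, $\mathbb E\psi_0=\sigma\omega(K)$ and $\mathbb E\psi_m\ge-\min_K\sum_t\ell_t$. ∎

## Appendix B. Analysis of Phased Mirror Descent

We first reduce to the case where $x^*$ lies in the probability simplex. Every point of $B_1^d$ equals $x^+-x^-$ for some $(x^+,x^-)$ in the simplex of $\mathbb R^{2d}$. To answer a query $(x^+,x^-)\in\mathbb R^{2d}$, query $x^+-x^-$ and replace the response $g$ by $(g,-g)/\sqrt2$. This preserves (1) with $\epsilon/\sqrt2$ in place of $\epsilon$. We keep the names $d$ and $\epsilon$ for the new parameters.

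Fix $1\le h\le\epsilon^{-2/5}$ and a sufficiently large absolute constant $C_0$. Set

$$\delta=\frac\epsilon{100},\quad\gamma=80\delta,\quad\Gamma=C_0\Lambda,\quad k=\frac\Gamma{h^2\delta^2},\quad m=\left\lceil\frac\Gamma{\sqrt h\,\delta}\right\rceil,\quad\rho=\frac2{\sqrt{hk}}=2\delta\sqrt{\frac h\Gamma}.$$

Since $h^{5/2}\delta\le1$, we have

$$\frac1k\le\frac1{\Gamma h^3},\qquad\frac1{k\delta}\le\frac1{\Gamma\sqrt h},\qquad m\ge\Gamma h^2,\qquad mk\ge\frac{\Gamma^2}{\delta^2}. \tag{3}$$

For $g\in B_2$ with entries in $\delta\mathbb Z$, the random vector $\mathrm{Sample}(g)$ has independent entries. A nonzero $g_i$ becomes $g_i/\pi_i$ with probability $\pi_i=\min\{1,kg_i^2\}$, and zero otherwise. Zero entries stay zero. Each entry of $\mathrm{Sample}(g)-g$ has mean zero, variance at most $1/k$, and magnitude at most $1/(k\delta)$. If a sample has more than $2k$ nonzero entries, the algorithm stores the zero vector instead.

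**Algorithm 1: Memory-Bounded Phased Mirror Descent**

Start from $\theta=0$ and run $\lfloor2h\ln d\rfloor+1$ phases of the following form.

1. Let $p=\mathrm{softmax}(\theta)$, and define
$$H=\{i:p_i>1/k\},\qquad I=\{i:h\delta^2<p_i\le1/k\},$$
$$Y=h^{-1}B_1+2h^{-1/2}B_1^H,\qquad Z=\rho B_2^I.$$

2. For $t=1,\dots,m$, choose $(y_t,z_t)\in Y\times Z$ as described below, and query $x_t=p+y_t+z_t$. Round the entries of the response toward zero to multiples of $\delta$, obtaining $g_t$. Store three vectors:
   - $a_t$, the restriction of $g_t$ to $H\cup\{i:|g_{t,i}|\ge k^{-1/2}\}$;
   - $b_t$, the restriction of $\mathrm{Sample}(g_t)$ to $I$;
   - $c_t$, a second, independent $\mathrm{Sample}(g_t)$.

3. Let $\lambda_t(y,z)=\langle a_t,y-y_t\rangle+\langle b_t,z-z_t\rangle+\gamma$. Without looking at the $c_t$, choose $\alpha\in[0,1]^m$ to maximize $\min_{Y\times Z}\sum_t\alpha_t\lambda_t$. Obtain $\bar c$ from $\frac1m\sum_t\alpha_tc_t$ by zeroing its entries of magnitude less than $2\delta$.

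4. Choose the largest $\eta\in[0,1/(h\delta)]$ for which $q=\mathrm{softmax}(\theta-\eta\bar c)$ satisfies $\mathrm{KL}(q\|p)\le1/h$. Replace $\theta$ by $\theta-\eta\bar c$.

5. Let $\tau$ be the $(\lceil\delta^{-2}\rceil+1)$-th largest magnitude in $\theta$, or zero if there are too few entries. Replace each $\theta_i$ by $\mathrm{sign}(\theta_i)(|\theta_i|-\tau)_+$, and then round it toward zero to a multiple of $1/(4h)$. Discard all $a_t,b_t,c_t$.

To choose $(y_t,z_t)$, express $b_1,b_2,\dots$ in the orthonormal basis that Gram–Schmidt produces from them. This places them in $\mathbb R^m$. Apply the recursion of Lemma 3 with

$$K=Y\times2\sqrt h\,\rho B_2^m,\qquad v_t=\left(a_t,\frac{b_t}{2\sqrt h}\right),$$

and write $u_t=(y_t,2\sqrt h\,z_t)$. By reflection symmetry, $z_t$ vanishes on the coordinates not used by $b_1,\dots,b_{t-1}$. It therefore specifies a point of $Z$ before round $t$ begins. The decoder can recompute all these points from the stored vectors.

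**Lemma 4.** *Let $e_t=b_t-(g_t)_I$ and $\bar g=\frac1m\sum_t\alpha_tg_t$. For any oracle with responses in $B_2$, with probability at least $2/3$, no sample is replaced by zero and every phase satisfies*

$$\|e_t\|_2^2\le h,\qquad|\langle e_t,z_t\rangle|\le\delta,\qquad|\langle e_s,e_t\rangle|\le\frac1{2h}\ \ (s<t),\qquad\Big\|\frac1m\sum_t\alpha_tc_t-\bar g\Big\|_\infty\le\delta.$$

*Proof.* We bound the samples before any replacement. The expected support size of a sample is at most $k$, and $k\ge\Gamma$. Given $g_t$ and the past, $\|e_t\|_2^2$ is a sum of independent terms in $[0,\Gamma^{-2}]$, with total mean at most $|I|/k\le h/\Gamma$. By Chernoff's bound, the support size exceeds $2k$ with probability at most $e^{-\Gamma/3}$. The same bound holds for the event $\|e_t\|_2^2>2h/\Gamma$.

For any $v$ determined before $b_t$ is sampled, Bernstein's inequality and (3) give

$$|\langle e_t,v\rangle|\le\tfrac14\big(h^{-3/2}\|v\|_2+h^{-1/2}\|v\|_\infty\big),$$

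except with probability $2e^{-\Gamma/64}$. Taking $v=z_t$, for which $\|z_t\|_2\le\rho$, gives the second inequality. Taking $v=e_s$, for which $\|e_s\|_2\le\sqrt h$ and $\|e_s\|_\infty\le h^{-1/2}$, gives the third.

The coins used for $c_1,\dots,c_m$ do not affect the queries, the responses or $\alpha$ in the same phase. Condition on those quantities. Each coordinate of $\frac1m\sum_t\alpha_t(c_t-g_t)$ is then a sum of independent centered terms. By (3), each term has magnitude at most $\delta/\Gamma^2$, and their total variance is at most $\delta^2/\Gamma^2$. The sum exceeds $\delta$ in magnitude with probability at most $2e^{-\Gamma^2/4}$.

There are $\mathrm{poly}(\Gamma d/\epsilon)$ events in all, so a union bound finishes the proof when $C_0$ is large. ∎

**Lemma 5.** *Suppose the conclusions of Lemma 4 hold and every response in a phase satisfies (1). Then $\|\bar c\|_1\le2/\delta$, and every distribution $q$ with $\mathrm{KL}(q\|p)\le1/h$ satisfies*

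$$\langle\bar c,\,q-x^*\rangle\ge7\delta.$$

*Proof.* We first check the hypotheses of Lemma 3. Since $Y\subseteq3h^{-1/2}B_1$ and $2\sqrt h\rho=4h\delta/\sqrt\Gamma\le1$, the diameter of $K$ is at most $8$. Also $\|b_t\|_2\le1+\sqrt h$, so $\|v_t\|_2\le2$. Using $h^{-1/2}\le m\delta/\Gamma$ and $h\le\sqrt{m/\Gamma}$, we get

$$\sigma\omega(K)\le O(\sqrt\Lambda)\left(3h^{-1/2}\sqrt{2\ln2d}+4h\delta\sqrt{m/\Gamma}\right)\le O(\Lambda/\Gamma)\,m\delta\le m\delta.$$

Lemma 3 and the minimax theorem now give

$$\frac1m\sum_t\alpha_t\lambda_t(y,z)\ge\frac\gamma4-\delta=19\delta\qquad\text{for all }(y,z)\in Y\times Z. \tag{4}$$

Next we relate $Y\times Z$ to the KL ball. Let $s=\sqrt q-\sqrt p$, with all operations entrywise. The Hellinger bound gives $\|s\|_2^2\le\mathrm{KL}(q\|p)\le1/h$. Since $q-p=s^2+2s\sqrt p$, we can write $q=p+y+z+r$, where

$$y=s^2+(2s\sqrt p)_H\in Y,\qquad z=(2s\sqrt p)_I\in Z.$$

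The remainder $r$ is the restriction of $2s\sqrt p$ to the coordinates outside $H\cup I$. These have $p_i\le h\delta^2$, so $\|r\|_2\le2\delta$.

For this pair $(y,z)$, replace $\lambda_t(y,z)$ in (4) by $\langle g_t,q-x_t\rangle+\gamma$. There are four errors.

- The vector $g_t-a_t$ vanishes on $H$ and has entries of magnitude at most $k^{-1/2}$. Its inner product with $y-y_t$ has magnitude at most $2/(h\sqrt k)\le2\delta$.
- Lemma 4 gives $|\langle e_t,z_t\rangle|\le\delta$.
- Lemma 4 and (3) give $\|\frac1m\sum_t\alpha_te_t\|_2^2\le h/m+1/(2h)\le1/h$. The inner product of this vector with $z$ has magnitude at most $\rho/\sqrt h\le\delta$.
- We have $|\langle g_t,r\rangle|\le2\delta$.

Consequently,

$$\frac1m\sum_t\alpha_t\big(\langle g_t,q-x_t\rangle+\gamma\big)\ge13\delta. \tag{5}$$

On the other hand, $\|z_t\|_1\le\rho\sqrt{|I|}\le2$, so $\|x_t\|_1\le6$. Rounding the response thus costs at most $7\delta$ in (1), leaving $\langle g_t,x_t-x^*\rangle\ge93\delta\ge\gamma$. Combining this with (5) gives $\langle\bar g,q-x^*\rangle\ge13\delta$.

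By Lemma 4, $\|\bar c-\bar g\|_\infty\le3\delta$. As $\|q-x^*\|_1\le2$, this proves $\langle\bar c,q-x^*\rangle\ge7\delta$. Finally, a nonzero $\bar c_i$ has $|\bar g_i|\ge\delta$, and hence $|\bar c_i|\le2|\bar g_i|\le2\bar g_i^2/\delta$. Summing over $i$ gives $\|\bar c\|_1\le2/\delta$. ∎

**Theorem 6.** *Let $\epsilon\le1/4$ and $1\le h\le\epsilon^{-2/5}$. Algorithm 1 uses $O(\Lambda^3h^{-5/2}\epsilon^{-3})$ bits and $O(\Lambda^2\sqrt h/\epsilon)$ queries. For any $x^*\in B_1$ and any oracle with responses in $B_2$, with probability at least $2/3$ some response fails to satisfy (1).*

*Proof.* We work on the simplex, as above. Consider

$$\Phi(\theta)=\ln\sum_ie^{\theta_i}-\langle\theta,x^*\rangle,\qquad\Psi(\theta)=\Phi(\theta)+2\delta^2\|\theta\|_1.$$

Both functions are nonnegative, $\Psi(0)=\ln d$, and $\Phi$ is $2$-Lipschitz in $\ell_\infty$. Suppose that the conclusions of Lemma 4 hold and that all responses satisfy (1).

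In step 4, direct calculation and Lemma 5 give

$$\Phi(\theta)-\Phi(\theta-\eta\bar c)=\mathrm{KL}(q\|p)+\eta\langle\bar c,q-x^*\rangle\ge\mathrm{KL}(q\|p)+7\eta\delta.$$

The second term of $\Psi$ increases by at most $4\eta\delta$. By maximality of $\eta$, either $\mathrm{KL}(q\|p)=1/h$ or $\eta\delta=1/h$. Step 4 therefore lowers $\Psi$ by at least $1/h$.

The shrinkage in step 5 raises $\Phi$ by at most $2\tau$ and lowers $\|\theta\|_1$ by at least $\tau/\delta^2$, so it does not raise $\Psi$. The rounding raises $\Psi$ by at most $1/(2h)$. Each phase thus lowers $\Psi$ by at least $1/(2h)$. This cannot happen $\lfloor2h\ln d\rfloor+1$ times, which proves the guarantee.

The query bound is $m$ times the number of phases. For the memory bound, each round stores at most $6k$ entries. Each is specified by its index and the integer $g_{t,i}/\delta$, which takes $O(\Lambda)$ bits. The vector $\theta$ has at most $\lceil\delta^{-2}\rceil$ nonzero entries. They are multiples of $1/(4h)$ of magnitude $O(\Lambda/\delta)$, because $\|\bar c\|_\infty\le1$ always holds. Including counters, the total is

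$$O\big((mk+\delta^{-2})\Lambda\big)=O(\Lambda^3h^{-5/2}\epsilon^{-3}).\qquad∎$$

*Proof of the upper bounds in Theorems 1 and 2.* Take

$$h=\max\Big\{1,\ \big(C\Lambda^3/(\epsilon^3M)\big)^{2/5}\Big\}.$$

The assumption on $M$ gives $h\le\epsilon^{-2/5}$. For large $C$, Theorem 6 gives the stated memory and query bounds.

For feasibility, the algorithm freezes its state on Success and outputs the corresponding query.

For optimization, convexity shows that a subgradient violating (1) comes from an $\epsilon$-suboptimal query. Keep a copy of the state that produced the smallest value of $\lfloor F(x_t)/\epsilon\rfloor$. All queries have norm at most $6$, so these integers differ by $O(1/\epsilon)$. They can therefore be compared using residues of $O(\Lambda)$ bits. The saved query is $2\epsilon$-suboptimal, and replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

## Appendix C. Query Lower Bound

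We use three standard facts about Gaussians. Let $A$ be an $m\times n$ matrix with independent standard Gaussian entries, where $m\le n$.

- $\Pr[\|A\|_{\rm op}>3\sqrt n]\le2e^{-\Omega(n)}$ [17, Section 7.3].
- For a compact set $V\subseteq sB_2^n$, Chevet's inequality gives $\mathbb E\max_{z\in V}\|Az\|_2=O(s\sqrt m+\omega(V))$ [17, Section 8.7].
- Any ball of radius $s$ in $\mathbb R^q$ has standard Gaussian measure at most $(s\sqrt{e/q})^q$. This follows by multiplying its volume by the maximum density.

In this appendix $Q$ is the closed $\epsilon$-ball around $x^*$. A unit vector $g$ is then a valid cut exactly when its *margin* $\langle g,x-x^*\rangle$ exceeds $\epsilon$. We say that an oracle *concedes* when it switches permanently to answering Success inside $Q$ and $(x-x^*)/\|x-x^*\|_2$ outside $Q$. We treat the algorithm's output as query number $T+1$.

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. Let $N,m,n$ be positive integers, with $m$ even and $m+n\le d$, such that*

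$$C_1N\sqrt n\le1/\epsilon,\qquad C_1m^2\le Nn,\qquad C_1N^2\ln2n\le m,\qquad C_1M\le mn. \tag{6}$$

*Then $T(d,M,\epsilon)+1>Nm/C_1$.*

*Proof.* In this proof, $o(1)$ denotes a quantity that tends to zero as $C_1\to\infty$, uniformly in the other parameters. For large $C_1$, (6) implies

$$m\ge C_1/2,\qquad n\ge C_1Nm,\qquad N^2\epsilon\le1/C_1.$$

Suppose $T+1\le Nm/C_1$. We construct a random instance, valid with probability $1-o(1)$, on which every deterministic algorithm succeeds with probability at most $1/25+o(1)$. Averaging over an algorithm's coins then proves the lemma.

**The instance.** Write the first $m+n$ coordinates of $x$ as $(w,z)\in\mathbb R^m\times\mathbb R^n$. The point $x^*$ and the cuts constructed below vanish on the other coordinates. Draw a standard Gaussian matrix $A\in\mathbb R^{m\times n}$, with columns $A_i$, and an independent uniform $N$-subset $J\subseteq[n]$. Define

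$$r=\frac1{2N},\qquad z^*=r\mathbf 1_J,\qquad w^*=\frac{Az^*}{\sqrt n},\qquad\Delta(x)=\sqrt n\,w-Az.$$

Thus $\Delta(x^*)=0$. With probability $1-o(1)$,

$$\|x^*\|_1\le1,\qquad\|A\|_{\rm op}\le3\sqrt n,\qquad\max_{\|z\|_1\le1,\ \|z\|_\infty\le\epsilon}\|Az\|_2\le\frac{r\sqrt m}{80}. \tag{7}$$

Indeed, $\|z^*\|_1=1/2$ and $\mathbb E\|w^*\|_1\le m/(2\sqrt{Nn})=o(1)$. By Chevet's inequality, the last maximum has expectation $O(\sqrt{m\epsilon}+\sqrt{\ln2n})=o(1)\,r\sqrt m$. Markov's inequality and the operator norm bound give (7).

**The oracle.** The oracle maintains a set $R\subseteq J$ of known indices, initially empty, and a current index $j$, initially undefined. Here $e_i$ denotes the $i$-th coordinate vector of the $z$ block. On each query the oracle goes through the following rules in order, until one returns an answer.

1. If $\|z\|_1>1$, return $(0,\mathrm{sign}(z))/\sqrt n$, where $\mathrm{sign}(0)=1$.
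2. If some $i\notin R$ has $|z_i|>\epsilon$, *test* the smallest such $i$. If $i\notin J$, return $\mathrm{sign}(z_i)e_i$. If $i\in J$, call the test a *hit*, add $i$ to $R$, and repeat this rule.
3. If $j$ is defined and $z_j<r/2$, return $-e_j$.
4. If $\|\Delta(x)\|_2>r\sqrt m/80$, draw standard Gaussian vectors $v\in\mathbb R^m$ until one satisfies
$$\langle v,\Delta(x)\rangle\ge\tfrac12\|\Delta(x)\|_2,\qquad\|v\|_2\le4\sqrt m.$$
Return $(\sqrt n\,v,-A^\top v)$, normalized to unit length.
5. If $R=J$, concede. Otherwise *disclose* a uniformly random $j\in J\setminus R$: make it the current index, add it to $R$, and return $-e_j$.

The margins in rules 1, 2, 3 and 5 are respectively greater than $1/(2\sqrt n)$, greater than $\epsilon$, greater than $r/2$, and at least $r-\epsilon$. Under (7), the vector in rule 4 has norm at most $13\sqrt{mn}$ before normalization. Its inner product with $x-x^*$ is $\langle v,\Delta(x)\rangle$, so its margin exceeds $r/(2080\sqrt n)$.

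By (6), all these margins exceed $\epsilon$. Hence, under (7), the oracle is valid, and the algorithm can succeed only if the oracle concedes by query $T+1$.

Each disclosure starts a *phase*, which consists of the subsequent queries up to and including the next one that reaches rule 5. Each phase takes its vectors $v$ from its own infinite Gaussian sequence, drawn in advance and independently of everything else. The queries before the first phase use one more such sequence.

Charge one *tick* for every query and one for every vector drawn. Each draw is accepted with conditional probability at least $0.3-1/16>1/5$. The expected total number of ticks is therefore at most $6(T+1)$. With probability $1-o(1)$,

$$\text{the total number of ticks is less than }Nm/4. \tag{8}$$

**Completing a phase estimates a column.** Consider a completed phase without hits. Let $j$ be its current index, and let $R_0$ be the value of $R$ just before $j$ was disclosed. The last query $(w,z)$ of the phase passes rules 1–4. Its restriction $z'$ to the indices outside $R_0\cup\{j\}$ thus has $\|z'\|_1\le1$ and $\|z'\|_\infty\le\epsilon$. Define

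$$\widehat A_j=\frac1{z_j}\Big(\sqrt n\,w-\sum_{i\in R_0}z_iA_i\Big).$$

Under (7),

$$\|\widehat A_j-A_j\|_2=\frac{\|\Delta(x)+Az'\|_2}{z_j}\le\frac{r\sqrt m/40}{r/2}=\frac{\sqrt m}{20}. \tag{9}$$

**Few columns can be estimated quickly.** Let $q=m/2$. A *configuration* consists of a phase number in $[N]$, a time $t\le T+1$, a state $\mu\in\{0,1\}^M$, and a set $R_0\subseteq[n]$. Fix a configuration, whether or not it occurs. Let $v_1,\dots,v_q$ be the first $q$ vectors in the sequence of that phase.

For $j\notin R_0$ and $\beta\in\{0,1\}^q$, consider the following simulation. Start the algorithm in state $\mu$ at time $t$ and give it the response $-e_j$. Continue according to the oracle's rules with $R=R_0\cup\{j\}$, treating every test as a miss. In rule 4, read the outcome of the threshold comparison and of each acceptance decision from successive bits of $\beta$. If a query reaches rule 5 before the bits or the rounds run out, record $\widehat A_j$ and stop.

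Call $j$ *easy* for the configuration if some $\beta$ produces an estimate within $\sqrt m/20$ of $A_j$. A completed phase with no hits and at most $q$ ticks is reproduced by some $\beta$. Under (7), inequality (9) shows that its index is easy for the configuration in which it was disclosed.

The simulations depend on $A$ only through $A^\top v_1,\dots,A^\top v_q$ and the columns indexed by $R_0$. These data are the same for every $j$. Condition on them and on $v_1,\dots,v_q$. Each $j\notin R_0$ now has a fixed list of at most $2^q$ estimates.

The projections of the columns $A_j$, $j\notin R_0$, onto $\{v_1,\dots,v_q\}^\perp$ remain independent standard Gaussian vectors in dimension $q$. The events that the different indices are easy are therefore conditionally independent, and each has probability at most

$$2^q\left(\frac{\sqrt{2e}}{20}\right)^q\le2^q\,8^{-q}=2^{-m}.$$

Thus a fixed configuration has at least $n/200$ easy indices with probability at most $2^n2^{-mn/200}$. There are $N(T+1)2^{M+n}\le2^{M+3n}$ configurations. Since $M\le mn/C_1$ and $m\ge C_1/2$, a union bound shows that with probability $1-o(1)$,

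$$\text{every configuration has fewer than }n/200\text{ easy indices}. \tag{10}$$

**Most phases are long.** Fix $A$ and the Gaussian sequences so that (10) holds. Until the oracle concedes, its answers depend on $J$ only through tests and disclosures. Given the history, $J\setminus R$ is therefore a uniform subset, of size $N-|R|$, of the indices neither tested nor disclosed. At least $n-(T+1)-N\ge n/2$ such indices remain.

It follows that each test is a hit with conditional probability at most $2N/n$. There are at most $T+1+N$ tests, so the expected number of hits is $o(1)N$. With probability $1-o(1)$, there are fewer than $N/8$ hits.

Likewise, each disclosed index is conditionally uniform on at least $n/2$ indices. By (10), it is easy for the configuration at that moment with probability at most $1/100$. By Markov's inequality, fewer than $N/4$ disclosed indices are easy, except with probability $1/25$.

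Suppose these two events occur, (7) and (8) hold, and the oracle concedes. Every index of $J$ was either hit or disclosed, so more than $7N/8$ phases were completed. More than $3N/4$ of them have no hit, and more than $N/2$ of those have an index that is not easy. Each such phase takes more than $m/2$ ticks, contradicting (8).

The success probability is therefore at most $1/25+o(1)$. ∎

**Theorem 8.** *For $\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$ and $M\ge\epsilon^{-2}\ln(1/\epsilon)$,*

$$T(d,M,\epsilon)=\Omega\big(\epsilon^{-1}+\epsilon^{-8/5}M^{-1/5}\big).$$

*Proof.* The first term follows from a classical argument that does not use the memory bound. Let $k=\lfloor1/(2\epsilon)\rfloor$. Set $x_i^*=2\epsilon s_i$ for $i\le k$, with independent uniform signs $s_i$, and set the other coordinates to zero.

The oracle scans $i=1,\dots,k$. At the first $i$ with $s_ix_i\le0$, it returns $-s_i$ times the $i$-th coordinate vector, which has margin at least $2\epsilon$. If there is no such $i$, it concedes. A sign inspected for the first time stops the scan with probability at least $1/2$, so each query inspects at most two new signs in expectation. Success requires all $k$ signs to be inspected. Hence $2(T+1)\ge2k/3$.

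For the second term, let $c_1>0$ be a constant sufficiently small in terms of $C_1$, and put

$$N=\big\lfloor c_1(\epsilon^3M)^{-2/5}\big\rfloor.$$

If $N=0$, the second term is $O(1/\epsilon)$ and we are done. Otherwise, let $n=\lfloor(C_1N\epsilon)^{-2}\rfloor$, and let $m$ be the largest even integer not exceeding $\sqrt{Nn/C_1}$. The assumption on $M$ gives

$$N^{5/2}\,\epsilon\ln(1/\epsilon)\le c_1^{5/2}. \tag{11}$$

In particular, for small $\epsilon_0$ we have $n=\Theta((N\epsilon)^{-2})$ and $m=\Theta(1/(\sqrt N\epsilon))$, with constants depending only on $C_1$. We also have $m+n\le\epsilon^{-2}\le d$.

The first two conditions in (6) hold by construction. The third follows from (11) and $\ln2n\le2\ln(1/\epsilon)$. The fourth holds because

$$mn=\Theta(N^{-5/2}\epsilon^{-3})=\Omega(c_1^{-5/2}M).$$

Lemma 7 now gives $T+1>Nm/C_1=\Omega(\sqrt N/\epsilon)=\Omega(\epsilon^{-8/5}M^{-1/5})$. ∎

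## Appendix D. Memory Lower Bound

The remaining part of Theorem 1 is the packing argument of [1, Appendix C], applied to a Euclidean ball inside $B_1$.

**Theorem 9.** *Let $\epsilon\le1/4$ and $d\ge\epsilon^{-2}$. If $T(d,M,\epsilon)<\infty$, then $M\ge\lfloor1/(16\epsilon^2)\rfloor-1$.*

*Proof.* Let $k=\lfloor1/(16\epsilon^2)\rfloor$. Then $B_1^d$ contains a $k$-dimensional Euclidean ball of radius $k^{-1/2}\ge4\epsilon$. By comparing volumes, a maximal subset of this ball with pairwise distances greater than $2\epsilon$ has at least $2^k$ points. The $\epsilon$-balls around these points are disjoint.

Choose $Q$ uniformly among them. Once its coins are fixed, an algorithm has at most $2^M$ possible outputs, so it succeeds with probability at most $2^{M-k}$. Success probability $2/3$ therefore requires $M\ge k-1$. ∎
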